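# Prudent consumers and the long run of Stackelberg electricity prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the price to which an electricity firm commits, when consumers can invest in intermittent self-generation, settles at the static "asymptotic Stackelberg" price of Aïd, Basei and Pham. We add a convex cost of available capacity to their McKean-Vlasov consumer and allow several classes of consumers. The firm has a given unit cost, and its price lies between this cost and a cap. The answer is governed by prudence, that is, convex marginal utility of self-generation. If consumers are prudent, the firm's problem is concave whatever its information, so an equilibrium exists and its capacities are unique. Suppose in addition that the data are constant, the price is not indexed on the weather, costs are smooth with curvature bounded above and below, and discounting is slow relative to capacity adjustment. Then the price converges exponentially, in an integrated sense, to the static monopoly price of the long-run demand curve. The same holds for Ramsey-Boiteux prices. Within this class of costs prudence cannot be weakened: any imprudent cost, held by an arbitrarily small group, prevents convergence in a suitable market for all small discount rates. With intermittency, convergence can fail even for a single, nearly quadratic consumer.

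**JEL Classification:** C73, D42, L94, Q42.

**MSC Classification:** 91A65, 93E20, 49N80.

**Key words:** distributed generation, Stackelberg game, McKean-Vlasov, prudence, turnpike.

## 1 Introduction

This paper studies the price to which an electricity firm commits when its customers can generate their own power. Aïd, Basei and Pham [1] posed this problem as a Stackelberg game whose follower solves a McKean-Vlasov control problem. They found the dynamic game out of reach and replaced it by a static one, in which the price is constant and capacity is at its long-run level. Their conclusions on market power and over-investment concern this *asymptotic Stackelberg equilibrium*. We ask when the substitution is right. There are two reasons for doubt: a firm that discounts the future need not end at the best steady state, and its price need not settle at all.

The literature on stochastic Stackelberg games gives detailed solutions in the linear-quadratic case, from Yong [21] to Yang, Xiong and Wang [20]. For nonlinear games it provides maximum principles [4] and reductions to Hamilton-Jacobi-Bellman systems [12]. In renewable energy, Campi and Wu [6] use such a system because the usual convexity assumptions fail in their model. Dumitrescu, Pang, Tan and Tankov [10] reduce a subsidy problem to optimal stopping. These two models have a finite horizon. Turnpike theorems for mean field games, such as [7], involve no leader. The same question arises in optimal taxation, where convergence of the committed plan is often assumed [2], although conclusions drawn from this assumption can fail [19, 9]. Auclert, Cai, Rognlie and Straub [3] characterise candidate steady states by discounted elasticities. We know of no earlier theorem giving both uniqueness and long-run convergence for a stochastic Stackelberg game with non-quadratic forward-looking followers.

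We keep the capacity dynamics, quadratic adjustment cost and variance penalty of [1]. We add a convex cost $g$ of the available capacity, a second source of volatility, and heterogeneity. The function $g$ can express fear of shortage or forbid negative capacity. We simplify the firm: it produces at a given unit cost, instead of building plants, and prices between this cost and a cap. A consumer is *prudent*, in the sense of Kimball [13], when $g'$ is concave. The consumer of [1] is the borderline case.

Our first contribution is that prudence makes the firm's problem concave (Theorem 3.1). This holds for every admissible discount rate, every information structure and nonsmooth costs. It gives existence of an equilibrium and uniqueness of its capacities. For smooth costs it also gives a necessary and sufficient optimality condition, and extends the bound $D/2$ on self-generation observed in [1].

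Our second contribution is a global convergence theorem (Theorem 4.1). Consider a stationary market of prudent consumers with smooth, uniformly convex costs, where the price is not indexed on the weather. If discounting is slow relative to capacity adjustment, the price converges exponentially to the static optimum. The limit is exactly the static optimum, although the discount rate is positive. The additive volatility and the initial capacities are arbitrary.

Our third contribution is that prudence is the exact condition on such costs (Theorem 4.2). Every imprudent cost prevents convergence in a suitable market, even if an arbitrarily small group holds it and the static problem is strictly concave. We also construct a market with a representative consumer, and a narrow price band, in which intermittency prevents convergence.

Some of our tools have classical origins. Convexity of a solution map is deduced from a comparison principle, as for obstacle problems [16] and in the spirit of the GHS inequality [11]. The key identity behind convergence is modelled on the uniqueness argument of Lasry and Lions [14]. Treating discounting as a perturbation of a concave problem goes back to Cass and Shell [8] and Rockafellar [17]. Price dispersion as a way to discriminate between consumers is an idea of Salop [18].

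Section 2 sets out the model. Section 3 solves the problems of the consumers and of the firm. Section 4 treats the long run, Section 5 gives two extensions, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model and problem formulation

Let $W^0,\dots,W^N$ be independent Brownian motions, $\mathbb F$ their augmented filtration, and $\mathbb F^0$ that of $W^0$. Fix a discount rate $\rho>0$. We denote by $\mathbb H$ the Hilbert space of progressively measurable processes with scalar product
$$\langle u,v\rangle=\mathbb E\int_0^\infty e^{-\rho t}u_tv_t\,dt .$$
Inequalities between processes hold $dt\otimes d\mathbb P$-almost everywhere.

There are $N$ classes of consumers. Class $i$ has mass $n_i>0$, its own parameters and the weather noise $W^i$. We drop the index when discussing one class. A consumer chooses an installation rate $\alpha\in\mathbb H$, and her available capacity follows
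$$dX_t=\alpha_t\,dt+(\sigma X_t+\varsigma)\,dW_t,\qquad X_0=x_0, \tag{2.1}$$
where $\sigma,\varsigma\ge0$ and, as in [1], $\sigma^2<\rho$. Given a price $P\in\mathbb H$, she minimises
$$J(\alpha;P)=\mathbb E\int_0^\infty e^{-\rho t}\Big(\frac\gamma2\alpha_t^2+\frac\eta2\operatorname{Var}[X_t]+g(X_t)-P_tX_t\Big)dt. \tag{2.2}$$
Here $\gamma>0$, $\eta\ge0$, and $g:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. We assume that some $\alpha$ has finite cost. The consumer of [1] corresponds to $\varsigma=0$ and linear $g$. To see this, absorb the load factor into $\alpha$, integrate the linear installation cost by parts, and divide by the transmission factor.

**Definition 2.1.** The cost $g$ is *prudent* if the interior of its domain is an interval unbounded above, on which $g'$ exists and is concave. It is *regular* if $g\in C^3(\mathbb R)$, $0<k\le g''\le\bar k$ and $|g'''|\le k_3$ for some constants $k,\bar k,k_3$.

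Prudent costs include $cx$, $cx+e^{-x}$, $cx-\log x$, the shortage penalty $cx+((d-x)^+)^2$, and $cx$ with the constraint $x\ge0$.

We show below that the optimal rate $\alpha^i(P)$ and capacity $X^i(P)$ are unique. Let $D\in\mathbb H$ be total demand and $\pi\in\mathbb H$ the firm's unit cost, carbon tax included. The firm's sales, its profit and the consumers' total cost are
$$q(P)=D-\sum_in_iX^i(P),\qquad \Pi(P)=\langle P-\pi,q(P)\rangle,\qquad V(P)=\langle P,D\rangle+\sum_in_i\min_\alpha J_i(\alpha;P).$$
The firm's information is a filtration $\mathbb G\subset\mathbb F$. In [1], $\mathbb G=\mathbb F^0$. The admissible prices are
$$\mathcal P=\{P\ \ \mathbb G\text{-progressive}:\ \underline P\le P\le\overline P\},$$
where $\underline P,\overline P\in\mathbb H$ are $\mathbb G$-progressive and $\pi\le\underline P\le\overline P$. For a fixed $\beta\in(0,1]$, an *optimal price* is a maximiser over $\mathcal P$ of
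$$\Phi(P)=\Pi(P)-(1-\beta)V(P).$$
The case $\beta=1$ is the Stackelberg equilibrium with commitment. The case $\beta<1$ is the regulator's problem of Ramsey and Boiteux [5].

We call the market *stationary* if $D$, $\pi$ and the price bounds $\underline p<\bar p$ are constant, $\mathbb G$ is trivial, and every $g_i$ is regular. For each class we then set
$$\Lambda=\frac{\bar k+\eta}{k}+\frac{(\bar p-\pi)k_3}{k^2}.$$
Our long-run results assume that there is $r\ge\rho$ with
$$r\sqrt{\gamma_i/k_i}\le\epsilon_0(\Lambda_i),\qquad i=1,\dots,N. \tag{2.3}$$
The universal function $\epsilon_0$, with $0<\epsilon_0(\Lambda)\le1/(16\sqrt\Lambda)$, is fixed in Appendix A.3. The quantity $\sqrt{\gamma/k}$ is the time scale of capacity adjustment. Condition (2.3) does not involve $\varsigma$, $x_0$, $D$ or the masses.

## 3 Optimal behaviour of the players

### 3.1 The consumer's problem

We write $\dot X$ for the drift of an Itô process $X$. Let $\mathcal V$ be the space of processes with $dv=\dot v\,dt+\sigma v\,dW$, $v_0=0$ and $\dot v\in\mathbb H$. These are the differences of two capacity processes. Set $\mathcal E_{s,t}=\exp(\sigma(W_t-W_s)-\sigma^2(t-s)/2)$. Since $\sigma^2<\rho$, we have $\mathcal V\subset\mathbb H$, and Itô's formula gives, for $v,w\in\mathcal V$,
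$$v_t=\mathcal E_{0,t}\int_0^t\mathcal E_{0,s}^{-1}\dot v_s\,ds,\qquad \langle\dot v,w\rangle+\langle v,\dot w\rangle=(\rho-\sigma^2)\langle v,w\rangle. \tag{3.1}$$
In particular $\|v\|\le2\|\dot v\|/(\rho-\sigma^2)$.

The functional $J$ is lower semicontinuous and $\gamma$-strongly convex in $\alpha$. It therefore has a unique minimiser, and
$$\gamma\|\alpha(P')-\alpha(P)\|^2\le\langle P'-P,X(P')-X(P)\rangle. \tag{3.2}$$
Hence $X(\cdot)$ is Lipschitz and $V$ has gradient $q$. If $P$ is deterministic, conditioning a control on $W$ does not increase its cost, by Jensen's inequality. In that case $X(P)$ depends on $W$ only.

Put $a(v,w)=\gamma\langle\dot v,\dot w\rangle+\eta\langle v-\mathbb Ev,w\rangle$. When $F=g'$ is Lipschitz, $X=X(P)$ is characterised by
$$a(X,w)+\langle F(X),w\rangle=\langle P,w\rangle,\qquad w\in\mathcal V. \tag{3.3}$$

**Proposition 3.1.** *If $P\le P'$, then $X(P)\le X(P')$. If $g$ is prudent, then for $s\in[0,1]$,*
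$$X\big((1-s)P^0+sP^1\big)\le(1-s)X(P^0)+sX(P^1).$$

**Proof.** Assume first that $F$ is Lipschitz. Let $X,Y$ be capacity processes such that
$$a(X,w)+\langle F(X),w\rangle\le a(Y,w)+\langle F(Y),w\rangle$$
for all nonnegative $w\in\mathcal V$. We claim that $X\le Y$.

By (3.1), $v=X-Y$ is a positive process times an absolutely continuous one. Thus $v^+\in\mathcal V$, with drift $\dot v\mathbf 1_{\{v>0\}}$. Moreover $\operatorname{Cov}(v_t,v_t^+)\ge0$ and $(F(X)-F(Y))v^+\ge0$. Taking $w=v^+$ gives $\gamma\|\dot v\mathbf 1_{\{v>0\}}\|^2\le0$, which proves the claim.

Monotonicity follows at once. For convexity, take $Y=(1-s)X(P^0)+sX(P^1)$. Concavity of $F$ gives $F(Y)\ge(1-s)F(X(P^0))+sF(X(P^1))$, so the claim applies with $X=X((1-s)P^0+sP^1)$.

For general $g$, use its Moreau envelopes $g_\varepsilon\uparrow g$, whose derivatives are Lipschitz. Extend the right derivative $g'_+$ by $-\infty$ to the left of the domain. Then $y\le g_\varepsilon'(x)$ if and only if $y\le g'_+(x-\varepsilon y)$. The hypograph of $g'_\varepsilon$ is thus a linear image of that of $g'_+$, so $g_\varepsilon$ is prudent when $g$ is.

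The minimisers $\alpha^\varepsilon$ of the corresponding costs $J_\varepsilon$ are bounded in $\mathbb H$. Any weak limit point $\bar\alpha$ satisfies $J_{\varepsilon'}(\bar\alpha)\le\liminf J_\varepsilon(\alpha^\varepsilon)\le\min J$ for each $\varepsilon'$. By monotone convergence, $\bar\alpha=\alpha(P)$. Both inequalities pass to weak limits. □

The next result describes long-term self-generation at a constant price $p$. We write $X^p=X(p)$ and $\zeta^p=\partial_pX^p$. The proof is in Appendix A.2.

**Proposition 3.2.** *In a stationary market satisfying (2.3), each class has a long-run supply curve $S\in C^1(\mathbb R)$, independent of $x_0$, such that, locally uniformly in $p$,*
$$|\mathbb EX^p_t-S(p)|+|\mathbb E\zeta^p_t-S'(p)|\le Ce^{-rt}.$$
*The first two time derivatives of $\mathbb EX^p_t$ and $\mathbb E\zeta^p_t$ belong to $L^2(e^{rt}dt)$.*

**Remark 3.1.** The linear cost $g(x)=cx$ of [1] is not regular, but that consumer is still covered. Let $\varsigma=0$, $\sigma,\eta>0$, and let $P$ be deterministic. Let $\kappa_0>0$ solve $\gamma\kappa_0(\kappa_0+\rho-\sigma^2)=\eta$. For the centred processes $\tilde X$ and $\tilde\alpha$, Itô's formula gives
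$$\gamma\|\tilde\alpha\|^2+\eta\|\tilde X\|^2=\gamma\|\tilde\alpha+\kappa_0\tilde X\|^2+\gamma\kappa_0\sigma^2\|\mathbb EX\|^2 .$$
Her mean capacity and minimal cost are therefore those of a noiseless consumer with the regular, prudent cost $cx+\gamma\kappa_0\sigma^2x^2/2$.

### 3.2 The firm's problem

**Theorem 3.1.** *Let every $g_i$ be prudent. For $P^0,P^1\in\mathcal P$ and $P^s=(1-s)P^0+sP^1$, $s\in[0,1]$,*
$$\Phi(P^s)\ge(1-s)\Phi(P^0)+s\Phi(P^1)+\beta s(1-s)\sum_in_i\gamma_i\|\alpha^i(P^1)-\alpha^i(P^0)\|^2. \tag{3.4}$$
*An optimal price exists, every local maximiser is optimal, and all optimal prices induce the same capacities. The optimal price is unique if at least one $g_i'$ is Lipschitz on $\mathbb R$.*

**Proof.** Write $q^s=q(P^s)$ and $u=P^1-P^0$. By Proposition 3.1, $s\mapsto q^s$ is pointwise concave. Since $P^s\ge\pi$,
$$\Pi(P^s)\ge\langle P^s-\pi,(1-s)q^0+sq^1\rangle=(1-s)\Pi(P^0)+s\Pi(P^1)-s(1-s)\langle u,q^1-q^0\rangle .$$
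With (3.2), this is (3.4) for $\beta=1$.

As $\Phi=\beta\Pi+(1-\beta)(\Pi-V)$, it remains to show that $f(s)=(\Pi-V)(P^s)$ is concave. The curve $q^s$ is Lipschitz in $\mathbb H$, hence differentiable almost everywhere, and $f'(s)=\langle P^s-\pi,\partial_sq^s\rangle$. For points of differentiability $s<s'$,
$$f'(s')-f'(s)=\langle P^s-\pi,\partial_sq^{s'}-\partial_sq^s\rangle+(s'-s)\langle u,\partial_sq^{s'}\rangle\le0,$$
by pointwise concavity and (3.2). This proves (3.4).

The continuous concave function $\Phi$ attains its maximum on the closed, bounded, convex set $\mathcal P$. By (3.4), the capacities are unique. If some $g_i'$ is Lipschitz, (3.3) shows that the difference $u$ of two optimal prices is orthogonal to $\mathcal V$. By (3.1) and Fubini's theorem, $\mathbb E[\int_t^\infty e^{-\rho s}\mathcal E_{0,s}u_s\,ds\,|\,\mathcal F_t]=0$. Then $\int_0^te^{-\rho s}\mathcal E_{0,s}u_s\,ds$ is a continuous martingale of finite variation, so $u=0$. □

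Suppose now that every $g_i$ is $C^2$ with bounded second derivative. For $P\in\mathcal P$ and each class, let $\xi\in\mathcal V$ be the Lax-Milgram solution of
$$a(\xi,w)+\langle F'(X(P))\xi,w\rangle=\langle P-\pi,w\rangle,\qquad w\in\mathcal V, \tag{3.5}$$
and set
$$\mu_t=\mathbb E\Big[\beta q_t(P)-\sum_in_i\xi^i_t\,\Big|\,\mathcal G_t\Big].$$

**Proposition 3.3.** *Under this smoothness assumption, $\xi^i\ge0$, and every optimal price satisfies*
$$P=\overline P\ \text{ on }\{\mu>0\},\qquad P=\underline P\ \text{ on }\{\mu<0\}. \tag{3.6}$$
*If every $g_i$ is prudent, (3.6) is also sufficient, and the optimal price satisfies*
$$X^i(P)\ge X^i(\pi),\qquad \mathbb E[q_t(P)|\mathcal G_t]\ge\frac{\mathbb E[q_t(\pi)|\mathcal G_t]}{1+\beta}\ \text{ on }\{P_t>\underline P_t\}. \tag{3.7}$$

**Proof.** By (3.3), the quotient $(X(P+su)-X(P))/s$ solves (3.5) with source $u$ and with $F'(X(P))$ replaced by a difference quotient of $F$. This coefficient converges boundedly in measure as $s\to0$. Hence the quotient converges in $\mathcal V$ to the solution $v$ of (3.5) with source $u$.

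In particular, $\xi$ is the derivative of $X$ in the direction $P-\pi\ge0$, so $\xi\ge0$. Symmetry of $a$ gives $\langle P-\pi,v\rangle=\langle u,\xi\rangle$. The derivative of $\Phi$ in a $\mathbb G$-progressive direction $u$ is therefore $\langle u,\mu\rangle$. This gives (3.6), and concavity gives its sufficiency.

Finally, Proposition 3.1 yields $X(P)-\xi\le X(\pi)\le X(P)$. Thus $q(\pi)\le q(P)+\sum n_i\xi^i$, while $\mu\ge0$ on $\{P>\underline P\}$. □

**Interpretation and comments.** The capacities $X^i(\pi)$ are the socially optimal ones. By (3.7), every class over-invests, at all dates and in all weather. Yet whenever a monopolist prices above the floor, it keeps at least half of the expected competitive sales. This is the general form of the bound $D/2$ in [1].

If $D$, $\pi$ and the price bounds are deterministic and $P$ is deterministic, then $X^i$ and $\xi^i$ are independent of $W^0$. So (3.6) reads the same for trivial $\mathbb G$ and for $\mathbb G=\mathbb F^0$. With smooth prudent costs, the firm gains nothing by making its price random through $W^0$.

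## 4 The equilibrium price in the long run

Consider a stationary market satisfying (2.3). Its long-run demand curve and static objective are
$$\bar q(p)=D-\sum_in_iS_i(p),\qquad \Phi_\infty(p)=(p-\pi)\bar q(p)-(1-\beta)\int_{\underline p}^p\bar q(y)\,dy .$$
For $\beta=1$, a maximiser of $\Phi_\infty$ on $[\underline p,\bar p]$ is an asymptotic Stackelberg price in the sense of [1].

### 4.1 Convergence with prudent consumers

**Theorem 4.1.** *In a stationary market satisfying (2.3), let every $g_i$ be prudent. Then $\Phi_\infty$ has a unique maximiser $p^*$ on $[\underline p,\bar p]$. The unique optimal price $P$, which is also optimal among $\mathbb F^0$-adapted prices, satisfies*
$$\int_t^\infty|P_s-p^*|\,ds+\sum_i\|X^i_t(P)-X^i_t(p^*)\|_{L^2(\Omega)}\le Ce^{-rt/4},\qquad t\ge0 .$$
*In particular, $\mathbb EX^i_t(P)\to S_i(p^*)$ at the same rate.*

The proof is in Appendix A.3.

**Interpretation and comments.** An interior limit obeys the inverse elasticity rule
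$$p^*-\pi=\beta\,\frac{\bar q(p^*)}{-\bar q\,'(p^*)},$$
with the *steady-state* demand curve. In a general Stackelberg game one would expect a discounted response in its place. The two agree here because $a$ is symmetric: the firm's adjoint variable $\xi$ is also the consumer's response to a proportional rise in the markup.

For the consumer of [1], Remark 3.1 makes $\bar q$ affine. With $\pi=0$ and $\beta=1$, the rule returns the price computed in [1] without carbon tax.

### 4.2 Failure of convergence without prudence

We say that a price *settles* if $\int_t^{t+1}|P_s-p|\,ds\to0$ for some constant $p$. Take $\beta=1$ and $\pi=0$. Call a stationary market *unsettled* if the following hold:

- condition (2.3) is satisfied;
- $\Phi_\infty$ is strictly concave on $[\underline p,\bar p]$, with an interior maximiser;
- optimal prices exist, and none of them settles.

**Theorem 4.2.**

*(i) Let $g$ be regular and not prudent. There are constants $c$ and $\bar p$ such that, for every small enough $n_1>0$, there are $\gamma_2$ and $D$ with the following property. The noiseless market with price band $[0,\bar p]$, a mass $n_1$ of consumers with cost $g(x)+cx$ and $\gamma_1=1$, and a unit mass with cost $x^2/2$ and adjustment parameter $\gamma_2$, is unsettled for all small $\rho$.*

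*(ii) Let $N=1$, $n_1=\gamma=1$, $\sigma=\eta=0$ and $\varsigma=\sqrt2$. There are a regular cost $g$, with $g''$ as close to $1$ as we wish, and a price band such that, for every small $\rho$ and a suitable $D$, the market is unsettled.*

The proof is in Appendix A.4.

**Interpretation and comments.** Theorems 4.1 and 4.2(i) identify the prudent costs as exactly those regular costs that never obstruct convergence when mixed with prudent consumers. In (i), the firm gains from fast price movements, which the imprudent group follows and the slow majority barely does. By Remark 3.1, this majority can consist of consumers of [1].

In (ii), the weather creates the heterogeneity. The proof finds a price at which both $S''$ and the derivative in $p$ of the mean curvature $\mathbb E g''(X^p_t)$, for large $t$, are positive. Without noise they have opposite signs. The price band in this example is narrow and far above the unit cost.

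## 5 Extensions

Theorem 3.1 allows nonlinear production costs. Let $\mathcal C:\mathbb H\to\mathbb R$ be convex and continuously differentiable, and replace $\langle\pi,q\rangle$ by $\mathcal C(q)$. Assume that $\nabla\mathcal C(q(P))\le\underline P$ for all $P\in\mathcal P$. Then $\mathcal C(q(P))$ is the maximum of the tangent functionals at the points $q(P')$, $P'\in\mathcal P$. Hence $\Phi$ is a minimum of functionals that satisfy (3.4), and the theorem holds unchanged.

Consider next a regulator who must recover a fixed network cost $F_0$, and so maximises $\Pi-V$ subject to $\Pi\ge F_0$. With prudent consumers both functionals are concave. If some admissible price gives $\Pi>F_0$, there is a Lagrange multiplier $\lambda\ge0$. When $\lambda>0$, the solution is an optimal price for $\beta=\lambda/(1+\lambda)$. Under the hypotheses of Theorem 4.1, it therefore converges to a static Ramsey-Boiteux price.

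## 6 Conclusions

Under the assumptions of Theorem 4.1, the static equilibrium of [1] is the long run of the dynamic game, far beyond quadratic costs. The property that makes this true is prudence. Without it, a well-behaved static optimum may fail to be the limit of any equilibrium price. We have not treated convergence under heavy discounting or for nonsmooth prudent costs. Irreversible installation and the firm's own capacity problem also remain open in this nonlinear setting.

## A Appendix

In A.1–A.3 we divide the cost of each class, and the prices it faces, by $k$. Thus $k=1$ and $\delta:=r\sqrt\gamma\le1/(16\sqrt\Lambda)$. Constants $C_\Lambda$ depend only on $\Lambda$. Constants $C$ may depend on all the data.

### A.1 Linear estimates

A *weight* is a positive, locally Lipschitz function $m$ with $|\dot m|\le rm$. For $j\in\{2,\infty\}$ and $l\in\{2,4\}$, let $\|v\|_{m,j,l}$ be the $L^j(dt)$ norm of $m_t\|v_t\|_{L^l(\Omega)}$. When $\sigma=0$ we also allow $l=\infty$. We write
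$$\|v\|_m=\|v\|_{m,2,2},\qquad [v]_m^2=\|v\|_m^2+\gamma\|\dot v\|_m^2 .$$
Set $M=\bar k+\eta\in[1,\Lambda]$, and let $\kappa>0$ solve $\gamma\kappa(\kappa+\rho-\sigma^2)=M$. Then $\sqrt{M/\gamma}-r\le\kappa\le\sqrt{M/\gamma}$, so $\kappa\ge15r$.

**Lemma A.1.** *Let $\nu$ be progressive with values in $[1,\bar k]$, and let $f\in\mathbb H$. Suppose that $dv=\dot v\,dt+\sigma v\,dW$, with $\dot v\in\mathbb H$ and $v_0\in L^2$, and that*
$$a(v,w)+\langle\nu v,w\rangle=\langle f,w\rangle,\qquad w\in\mathcal V. \tag{A.1}$$
*Put $v^\circ_t=e^{-\kappa t}\mathcal E_{0,t}v_0$.*

*(i) In each norm $\|\cdot\|_{m,j,l}$, we have $\|v\|\le2\Lambda\|v^\circ\|+2\|f\|$ and $\sqrt\gamma\|\dot v\|\le C_\Lambda(\|v\|+\|f\|)$.*

*(ii) If $v_0=0$ and $f$ is deterministic, then $\|v\|_{m,2,4}\le C_\Lambda[v]_m$.*

*(iii) If $f=u+f'$ with $u$ deterministic, then $\|\gamma\frac{d^2}{dt^2}\mathbb Ev+u\|_m\le C([v]_m+\|f'\|_m)$, with $C$ independent of $m$.*

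*The same statements hold, with the same constants, for equations started at any time $s$.*

**Proof.** Define
$$(Af)_t=\int_0^te^{-\kappa(t-s)}\mathcal E_{s,t}f_s\,ds,\qquad (Bf)_t=\mathbb E\Big[\int_t^\infty e^{-(\kappa+\rho)(s-t)}\mathcal E_{t,s}f_s\,ds\,\Big|\,\mathcal F_t\Big].$$
These operators are adjoint in $\mathbb H$. The elements of $\mathcal V$ are the processes $w=A(\dot w+\kappa w)$, where $\dot w+\kappa w\in\mathbb H$ is arbitrary. The product rule in (3.1) needs only $w_0=0$, and it gives
$$\gamma\langle\dot v+\kappa v,\dot w+\kappa w\rangle=\gamma\langle\dot v,\dot w\rangle+M\langle v,w\rangle .$$
With $Rv=(\bar k-\nu)v+\eta\mathbb Ev$, equation (A.1) therefore becomes
$$\gamma(\dot v+\kappa v)=B(f+Rv),\qquad v=v^\circ+\gamma^{-1}AB(f+Rv). \tag{A.2}$$

For $s\le t$, independence and the conditional Hölder inequality give
$$\|\mathcal E_{s,t}f_s\|_{L^l}\le e^{2r(t-s)}\|f_s\|_{L^l},\qquad \|\mathbb E[\mathcal E_{s,t}f_t|\mathcal F_s]\|_{L^l}\le e^{r(t-s)}\|f_t\|_{L^l}.$$
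By Young's convolution inequality, in each of our norms,
$$\|A\|,\ \|B\|\le\frac1{\kappa-3r}\le\frac{\sqrt\gamma}{\sqrt M-4\delta}\le\sqrt{\frac{\gamma}{M-1/2}},\qquad \|R\|\le M-1 .$$
Thus $\gamma^{-1}ABR$ is a contraction, and its Neumann series has norm at most $2M-1$. The norm of $\mathbb H$ is one of our norms, with $m_t=e^{-\rho t/2}$, so this series does represent $v$. Now (i) follows from (A.2).

In case (ii), $d=\gamma^{-1}Bf$ is deterministic, and $d=\dot v+\kappa v-\gamma^{-1}BRv$. Hence $\sqrt\gamma\|d\|_{m,2,4}=\sqrt\gamma\|d\|_m\le C_\Lambda[v]_m$. Apply the Neumann series to $v=Ad+\gamma^{-1}ABRv$.

For (iii), put $\phi=f'+Rv$ and $Y=B\phi$. On bounded intervals, $Y$ solves the linear backward equation
$$dY=((\kappa+\rho)Y-\sigma Z-\phi)\,dt+Z\,dW+dL,$$
where $L$ is a martingale orthogonal to $W$. We may assume $\|\phi\|_m<\infty$, so that $\liminf m_t^2\mathbb EY_t^2=0$. Itô's formula for $m^2Y^2$ then gives $\|Z\|_m\le C(\|Y\|_m+\|\phi\|_m)$. It follows that $\|\frac d{dt}\mathbb EY\|_m\le C\|\phi\|_m$.

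Finally, $\gamma\mathbb E[\dot v+\kappa v]=Bu+\mathbb EY$. This identity bounds $\|Bu\|_m$ by the right-hand side of (iii). Differentiating it, with $\frac d{dt}Bu=(\kappa+\rho)Bu-u$, proves (iii). □

### A.2 Proof of Proposition 3.2

For a capacity process, the product rule in (3.1) has the additional term $-\sigma\varsigma\langle1,w\rangle$ on its right-hand side. The derivation of (A.2), with $\nu=(F(X)-F(0))/X$, gives for $X=X^p$
$$X=X^\circ+\gamma^{-1}AB\big(p-F(0)-\gamma\kappa\sigma\varsigma+RX\big). \tag{A.3}$$
Here $X^\circ$ solves (2.1) with $\alpha=-\kappa X^\circ$. It is bounded in $L^4(\Omega)$ because $\kappa\ge15\sigma^2$. By the Neumann series, so is $X$. The process $\zeta=\zeta^p$ solves (A.1) with $\nu=F'(X)$ and $f=1$, so $\|\zeta_t\|_{L^4}\le2$.

Fix $s\ge0$. Let $(\tilde X,\tilde\zeta)$ be the same pair for the problem started at time $s$ from $x_0$. Then $(\tilde X,\tilde\zeta)_{s+\cdot}$ has the law of $(X,\zeta)$. By the conditioning argument of Section 3.1, $\tilde X$ is optimal among all $\mathbb F$-adapted controls on $[s,\infty)$. Thus $X-\tilde X$ solves (A.1) on $[s,\infty)$ with $f=0$. Lemma A.1(i), with $m_t=e^{r(t-s)}$, yields
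$$\|X_t-\tilde X_t\|_{L^4}\le Ce^{-r(t-s)} .$$
Next, $\zeta-\tilde\zeta$ solves (A.1) with source $(F'(\tilde X)-F'(X))\tilde\zeta$. By Hölder's inequality and the lemma, $\|\zeta_t-\tilde\zeta_t\|_{L^2}\le Ce^{-r(t-s)}$.

Let $n(t)$ be either $\mathbb EX_t$ or $\mathbb E\zeta_t$. We have shown that $|n(s+t)-n(t)|\le Ce^{-rt}$, uniformly in $s$ and locally uniformly in $p$. So $n$ converges at this rate. Starting $\tilde X$ from another point shows that the limit does not depend on $x_0$. Lemma A.1(i) also shows that $\mathbb E\zeta^p_t$ is continuous in $p$. Uniform convergence of the derivatives then gives $S\in C^1$ and $S'=\lim\mathbb E\zeta_t^p$.

Finally, use (i) and (iii) with $m_t=e^{r(t-s)/2}$. They bound the first two derivatives of $n(s+\cdot)-n$ in $L^2(e^{rt}dt)$, uniformly in $s$. Let $s\to\infty$ and use weak lower semicontinuity. □

### A.3 Proof of Theorem 4.1

Let $P$ be the optimal price, $p^*$ any maximiser of $\Phi_\infty$, and $u=P-p^*$. For each class, let $(X,\xi)$ and $(X^*,\xi^*)$ be the processes associated with $P$ and $p^*$. Thus $\xi^*=(p^*-\pi)\zeta^{p^*}$. Set
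$$v=X-X^*,\qquad y=\xi-\xi^*,\qquad h=y-v .$$
By (3.3) and (3.5), for all $w\in\mathcal V$,
$$a(v,w)+\langle F(X)-F(X^*),w\rangle=\langle u,w\rangle, \tag{A.4}$$
$$a(y,w)+\langle F'(X)\xi-F'(X^*)\xi^*,w\rangle=\langle u,w\rangle. \tag{A.5}$$

*Step 1: control of the adjoint.* Subtracting, we see that $h$ solves (A.1) with $\nu=F'(X)$ and
$$f=F(X)-F(X^*)-F'(X)v-(F'(X)-F'(X^*))\xi^* .$$
We have $|f|\le(\bar k+k_3\xi^*)|v|$ and $\|\xi^*_t\|_{L^4}\le2(\bar p-\pi)$. Hence $\|f_t\|_{L^2}\le2\Lambda\|v_t\|_{L^4}$. Equation (A.4) is of the form (A.1) with a deterministic source. Parts (i) and (ii) of Lemma A.1 therefore give, for every weight,
$$[h]_m\le C_\Lambda\|v\|_{m,2,4}\le C_\Lambda[v]_m. \tag{A.6}$$

*Step 2: a weighted monotonicity inequality.* Fix $T$. Let $\psi_t=e^{(\rho+r/2)(t\wedge T)}$ and $m_t^2=e^{-\rho t}\psi_t$. Then $m$ is a weight, $m_t^2\le e^{rt/2}$, and $\tau=\dot\psi/\psi\in[0,2r]$. Write $(\cdot,\cdot)_m$ for the scalar product of $\|\cdot\|_m$. Multiplication by $\psi$ preserves $\mathcal V$, and
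$$a(v,\psi w)=\gamma(\dot v,\dot w)_m+\eta(v-\mathbb Ev,w)_m+\gamma(\tau\dot v,w)_m .$$
Testing (A.4) with $\psi v$ gives
$$(u,v)_m\ge(1-\delta)[v]_m^2 .$$
Now test (A.4) with $\psi y$ and (A.5) with $\psi v$, and subtract. The symmetric terms cancel, leaving
$$(u,y)_m-(u,v)_m=\gamma(\tau\dot v,h)_m-\gamma(\tau\dot h,v)_m+\mathbb E\int_0^\infty m_t^2\,\Xi_t\,dt,$$
where
$$\Xi=\xi\,\big[F(X)-F(X^*)-F'(X)v\big]+\xi^*\big[F(X^*)-F(X)+F'(X^*)v\big].$$
Both brackets are nonnegative because $F$ is concave, and $\xi,\xi^*\ge0$. Hence $\Xi\ge0$.

The two terms containing $\tau$ sum to at least $-2\delta[v]_m[h]_m$. By (A.6),
$$(u,\beta v+y)_m\ge(1-\delta-2C_\Lambda\delta)[v]_m^2\ge\tfrac12[v]_m^2, \tag{A.7}$$
provided $\delta\le\epsilon_0(\Lambda)$. This is where we fix $\epsilon_0$.

*Step 3: convergence of capacities.* Return to the original units, which multiplies the right-hand side of (A.7) by $k$. Let $\mu$ and $\mu^*$ be the functions in (3.6) for $P$ and $p^*$. Then
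$$\mu^*-\mu=\sum_in_i\,\mathbb E[\beta v^i+y^i].$$
Proposition 3.2 gives $|\mu^*_t-\Phi_\infty'(p^*)|\le Ce^{-rt}$. Optimality of $P$ gives $u\mu\ge0$, and optimality of $p^*$ gives $u\,\Phi'_\infty(p^*)\le0$. Since $u$ is bounded, $u_t(\mu^*_t-\mu_t)\le Ce^{-rt}$. Summing (A.7) over the classes,
$$\sum_in_ik_i[v^i]_m^2\le C\int_0^\infty e^{-rt/2}dt,$$
uniformly in $T$. Let $T\to\infty$. By (A.6), the quantities $[v^i]_m$, $[y^i]_m$ and $\|v^i\|_{m,2,4}$ are finite for $m_t=e^{rt/4}$. Itô's formula for $e^{rt/2}v_t^2$ now gives $\mathbb Ev_t^2\le Ce^{-rt/2}$.

*Step 4: convergence of the price.* Apply Lemma A.1(iii) to $v$, and to $y$ with $f'=-(F'(X)-F'(X^*))\xi^*$. Together with Proposition 3.2, this gives
$$\ddot\mu=K_0u+e,\qquad K_0=(1+\beta)\sum_i\frac{n_i}{\gamma_i},\qquad e,\ \dot\mu\in L^2(e^{rt/2}dt).$$
In particular, $\int_t^\infty|e|\le Ce^{-rt/4}$.

Almost everywhere on $\{\mu=0\}$ we have $\ddot\mu=0$, so $K_0|u|=|e|$. On a connected component of $\{\mu>0\}$, with endpoints $t_1<t_2$, we have $u=\bar p-p^*$. Suppose this constant is positive, since otherwise there is nothing to estimate. Then $t_2<\infty$, for otherwise $\dot\mu\to\infty$. If $t_1>0$, then $\dot\mu(t_1)\ge0\ge\dot\mu(t_2)$, so
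$$K_0\int_{t_1}^{t_2}|u|\le\int_{t_1}^{t_2}|e| .$$
This also bounds the lengths of these components. The set $\{\mu<0\}$ is treated in the same way. Hence, for some $L$ and all large $t$,
$$K_0\int_t^\infty|u|\le\int_{t-L}^\infty|e|\le Ce^{-rt/4}.$$

The argument applies to every maximiser $p^*$, so this maximiser is unique. Optimality among $\mathbb F^0$-adapted prices was shown after Proposition 3.3. □

### A.4 Proof of Theorem 4.2

We use the original units, with $\sigma=\eta=\pi=0$, $\beta=1$ and $r=\rho\le1$. In both constructions, $\rho$ is chosen after $\gamma_i$ and $\Lambda_i$, so that (2.3) holds. Also, $\Phi_\infty$ will be strictly concave with interior maximiser $p^*$, and $\bar p\le2p^*$.

*Step 1: existence.* Let admissible prices $P^n$ converge weakly to $P$. By Lemma A.1(i), the functions $\mathbb E[X(P^n)-X(P)]$ are uniformly bounded and uniformly Lipschitz. They are therefore relatively compact in $\mathbb H$. By (3.2), $X(P^n)\to X(P)$ in $\mathbb H$. Thus $\Pi$ is weakly continuous on $\mathcal P$ and attains its maximum.

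*Step 2: the only possible limit.* Suppose that an optimal price $P$ settles at $p$. Apply Lemma A.1(i) with $m_t=e^{-\rho|t-T|}$ and $T\to\infty$, first to $X(P)-X^p$ and then to $\xi-p\zeta^p$. Both differences tend to zero in $L^2(\Omega)$ as $t\to\infty$. Hence $\mu_t\to\Phi'_\infty(p)$. If this limit were positive, (3.6) would force $p=\bar p$, where $\Phi_\infty'<0$. A negative limit is excluded in the same way. So $p=p^*$.

*Step 3: the second variation.* Let $d>0$ be less than the distance from $p^*$ to the ends of the band. Let $u$ be bounded and deterministic, and let it vanish outside $\{|P-p^*|\le d\}$. Then $P+su$ is admissible for small $|s|$.

Let $v$ be the derivative of $X$ in the direction $u$. Lemma A.1(i), with $l=\infty$, gives $|X(P+su)-X(P)|\le C|s|$. By Taylor's formula and dominated convergence, $2(X(P+su)-X(P)-sv)/s^2$ converges in $\mathcal V$ to the solution of (3.5) with source $-g'''(X)v^2$. Using the symmetry of $a$, optimality of $P$ implies
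$$\sum_in_iQ_i(u)\le0,\qquad Q(u):=-2\langle u,v\rangle+\langle\xi g'''(X),v^2\rangle. \tag{A.8}$$

Assume that class 1 has $\gamma=1$ and satisfies, for some $\theta>0$,
$$\liminf_{t\to\infty}\mathbb E\big[\zeta^{p^*}_tg'''(X^{p^*}_t)\big]\ge\theta. \tag{A.9}$$
Take $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put $L=\|\ddot\chi\|_{L^2}+1$. Define
$$w_t=e^{\rho t/2}\chi(t-T),\qquad \bar u=-\ddot w+\rho\dot w,\qquad u=\bar u\,\mathbf 1_{\{|P-p^*|\le d\}} .$$
Then $\|w\|=1$, $\|u\|\le L$ and $\int e^{-\rho t/2}|u_t|\,dt\le L$. Moreover $\|u-\bar u\|\to0$ as $T\to\infty$, because $P$ settles at $p^*$.

For class 1, $z=v-w$ solves (A.1) with source $u-\bar u-g''(X)w$. Test this equation with $z$, and use
$$\sup_te^{-\rho t}\mathbb Ez_t^2\le2\|z\|\|\dot z\|. \tag{A.10}$$
We obtain $\limsup_T\|z\|\le\bar kk^{-3/4}\|\chi\|_{L^1}$. We also have $|\xi|\le4p^*/k$ and $\langle u,v\rangle\le L^2/k$. By Step 2 and (A.9), $\liminf_T\langle\xi g'''(X),w^2\rangle\ge p^*\theta$.

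Choose $\chi$ with small enough $L^1$ norm, depending only on $\theta,k,\bar k,k_3$. Then
$$\liminf_{T\to\infty}Q_1(u)\ge\frac{p^*\theta}2-\frac{2L^2}k\ge2\qquad\text{whenever }\ p^*\ge p_0:=\frac{4+4L^2/k}{\theta}. \tag{A.11}$$

*Step 4: proof of (i).* Choose $x^\circ$ with $g'''(x^\circ)>0$, and put $\theta=g'''(x^\circ)/g''(x^\circ)$. Set $p^*=p_0$, $c=p^*-g'(x^\circ)$ and $\bar p=2p^*$.

Without noise, constant paths solve (3.3), so $S_1(p)=(g')^{-1}(p-c)$ and $S_2(p)=p$. Thus (A.9) holds. The function
$$\Phi_\infty(p)=p\,(D-p-n_1S_1(p))$$
is strictly concave on $[0,\bar p]$ for small $n_1$. Choose $D$ so that $\Phi'_\infty(p^*)=0$.

For class 2, (A.10) gives
$$\langle u,v\rangle=\gamma_2\|\dot v\|^2+\|v\|^2\ge\sqrt{\gamma_2}\,\sup_te^{-\rho t}v_t^2 .$$
Also $\langle u,v\rangle\le L\sup_te^{-\rho t/2}|v_t|$. Hence $Q_2(u)\ge-2L^2/\sqrt{\gamma_2}$. Take $\sqrt{\gamma_2}=2L^2/n_1$. By (A.11), $n_1Q_1+Q_2>0$ for large $T$, which contradicts (A.8).

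*Step 5: proof of (ii).* Let $g'(x)=c+x+\varepsilon H(x)$, where $H=H_0+\varepsilon\lambda H_1$ and
$$H_0(x)=\sin x-\tfrac12\cos2x+2e^{-3/2}\cos x,\qquad H_1(x)=-e^{1/2}\cos x .$$
For a standard normal variable $Z_0$, we have $\mathbb EH_0''(Z_0)=0$ and $\mathbb EH_1''(Z_0)=1$.

Write $y=p-c$. Repeat the derivation of (A.3) with $M=1$, so that $\kappa(\kappa+\rho)=1$, and put $G=AB$. We get
$$X^p=Y-\varepsilon GH(X^p),\qquad Y=X^\circ+y\,G1 .$$
Here $X^\circ$ is an Ornstein-Uhlenbeck process. The operator $G$ preserves positivity and commutes with expectation, and $(G1)_t=1-e^{-\kappa t}$. So $G$ has norm at most one on bounded processes. By the contraction principle,
$$X^p=Y-\varepsilon GH_0(Y)+O(\varepsilon^2),$$
together with the first two derivatives in $y$. The error is uniform in $t$, $\omega$, $y$ and $\rho$.

Let $Z$ be the stationary version of $X^\circ$. The Markov property and reversibility show that, for trigonometric polynomials $f_1,f_2$,
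$$\mathbb E\big[f_1(Y_t)(Gf_2(Y))_t\big]\longrightarrow\int_0^\infty\!\!\int_0^\infty e^{-\kappa s-(\kappa+\rho)s'}\,\mathbb E\big[f_1(y+Z_0)f_2(y+Z_{s+s'})\big]\,ds\,ds' .$$
The convergence includes derivatives in $y$ and is uniform for $|y|\le1$. The limit is smooth in $(y,\rho)$ up to $\rho=0$. Let $b(f_1,f_2)$ denote its value at $y=\rho=0$, where $Z$ has unit variance and correlation $e^{-\tau}$ at lag $\tau$. The form $b$ is symmetric.

For $\varrho=e^{-\tau}$, the Gaussian characteristic function gives
$$\mathbb E[H_0''(Z_0)H_0'(Z_\tau)]=2e^{-5/2}\Big(\tfrac14e^{2\varrho}+\tfrac34e^{-2\varrho}-e^{-\varrho}\Big)>0,$$
by strict convexity of the exponential. Thus $b_0:=b(H_0'',H_0')>0$.

We have $\mathbb E[\zeta^p_tg'''(X^p_t)]=\varepsilon\,\partial_y\mathbb EH'(X_t^p)$ and $\partial_y^2\mathbb EX^p=-\varepsilon G(\partial_y^2\mathbb EH(X^p))$. Inserting the expansion of $X^p$ gives
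$$\mathbb E[\zeta^p_tg'''(X^p_t)]\approx\varepsilon^2\big(\lambda-b(H_0''',H_0)-b_0\big),$$
$$\partial_y^2\,\mathbb EX^p_t\approx\varepsilon^2\big(-\lambda+b(H_0''',H_0)+3b_0\big).$$
In both lines the error is $O(\varepsilon^3+\varepsilon|y|+\varepsilon\rho)$, plus a term that tends to zero as $t\to\infty$ uniformly for $|y|\le1$.

Take $\lambda=b(H_0''',H_0)+2b_0$, so that both leading terms equal $\varepsilon^2b_0$. Fix a small $\varepsilon$, and then a small $y_0>0$. For all small $\rho$, the curve $S$ is convex on $[c-y_0,c+y_0]$, with $S'=1+O(\varepsilon)>0$. Moreover (A.9) holds at $p^*=c$ with $\theta=\varepsilon^2b_0/2$. None of these choices depends on $c$.

Now take $c\ge\max(p_0,2y_0)$, the band $[c-y_0,c+y_0]$, and $D=S(c)+cS'(c)$. Then $\Phi_\infty'(p)=D-S(p)-pS'(p)$ is strictly decreasing on the band and vanishes at $c$. If an optimal price settled, (A.11) would contradict (A.8). □

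## References

[1] R. Aïd, M. Basei, H. Pham. A McKean-Vlasov approach to distributed electricity generation development. *Mathematical Methods of Operations Research*, 91, 2020. arXiv:1705.01302.

[2] S. R. Aiyagari. Optimal capital income taxation with incomplete markets, borrowing constraints, and constant discounting. *Journal of Political Economy*, 103(6), 1995.

[3] A. Auclert, M. Cai, M. Rognlie, L. Straub. Optimal long-run fiscal policy with heterogeneous agents. Working paper, 2024.

[4] A. Bensoussan, S. Chen, S. P. Sethi. The maximum principle for global solutions of stochastic Stackelberg differential games. *SIAM Journal on Control and Optimization*, 53(4), 2015.

[5] M. Boiteux. Sur la gestion des monopoles publics astreints à l'équilibre budgétaire. *Econometrica*, 24(1), 1956.

[6] L. Campi, Z. Wu. Mean field games for renewable energy development. arXiv:2603.23156, 2026.

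[7] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta. Long time average of mean field games. *Networks and Heterogeneous Media*, 7(2), 2012.

[8] D. Cass, K. Shell. The structure and stability of competitive dynamical systems. *Journal of Economic Theory*, 12(1), 1976.

[9] Y. Chien, Y. Wen. The Ramsey steady-state conundrum in heterogeneous-agent economies. Federal Reserve Bank of St. Louis Working Paper 2022-009, 2022.

[10] R. Dumitrescu, X. Pang, X. Tan, P. Tankov. Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers. arXiv:2612.29709, 2026.

[11] R. S. Ellis, J. L. Monroe, C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics*, 46, 1976.

[12] C. Hernández, N. Hernández-Santibáñez, E. Hubert, D. Possamaï. Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607, 2024.

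[13] M. S. Kimball. Precautionary saving in the small and in the large. *Econometrica*, 58(1), 1990.

[14] J.-M. Lasry, P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1), 2007.

[16] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22(2), 1976.

[17] R. T. Rockafellar. Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate. *Journal of Economic Theory*, 12(1), 1976.

[18] S. Salop. The noisy monopolist: imperfect information, price dispersion and price discrimination. *Review of Economic Studies*, 44(3), 1977.

[19] L. Straub, I. Werning. Positive long-run capital taxation: Chamley-Judd revisited. *American Economic Review*, 110(1), 2020.

[20] Y. Yang, J. Xiong, Z. Wang. Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver. arXiv:2605.12950, 2026.

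[21] J. Yong. A leader-follower stochastic linear quadratic differential game. *SIAM Journal on Control and Optimization*, 41(4), 2002.
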